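\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,stmaryrd}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\providecommand{\keywords}[1]{{\small\bf Keywords: }{\small #1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\indicator}[1]{\left\llbracket #1 \right\rrbracket}

\title{Exact Limit Laws for the Eigenvalues of\\ Phylogenetic Covariance Matrices of Random Trees}
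\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The phylogenetic covariance matrix of a rooted tree records the length of the ancestral path shared by each pair of leaves. Recent work~\cite{GorLla23,SviLla24} sparsifies this matrix for large, random $k$-regular trees, so that its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ can be computed numerically. We determine the asymptotic behavior of $\lambda_j$, for $j=o(n)$, when the tree is a critical Galton--Watson tree of finite, non-zero offspring variance conditioned to have $n$ edges, with i.i.d.\ edge lengths of mean one. This includes uniformly random $k$-regular and $k$-ary trees. For an explicit constant $\theta$ and each fixed $j$, $\lambda_j/(\theta n^{3/2})$ has a universal limit law, and we obtain all these laws exactly from one boundary value problem for the equation $\ii\tau u''=u^2-\ii\tau-\mu$. For $1\ll j\ll n$, we show that $\lambda_j\sim\theta(cn/j)^{3/2}$ in probability, where $c=\sqrt3\,w'(0)/(2\pi)$ and $w$ is a distinguished solution of $tw''=w^2-t$. As a consequence, we obtain the law of each eigenvalue of the Brownian continuum random tree with a Dirichlet condition at the root, and identify the constant in its Weyl law. We also show that the variance in the central limit theorem for its spectrum is positive, which Charmoy, Croydon, and Hambly left open.
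\end{abstract}

\keywords{continuum random tree, cophenetic matrix, Galton--Watson tree, $k$-regular tree, largest eigenvalue, phylogenetic covariance matrix, ultrametric matrix, Weyl law}

\section{Introduction}
\label{sec:introduction}

When a trait evolves as a Brownian motion along a rooted tree $T=(V,E)$ with edge lengths $\ell:E\to\RR_+$, its values at the leaves have covariance matrix
\begin{equation}\label{eq:C}
C=\sum_{e\in E}\ell(e)\,\delta_e\,\delta_e',
\end{equation}
where $\delta_e$ is the indicator vector of the leaves below $e$. This is the \textit{phylogenetic covariance matrix} of $T$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the variances of the principal components of the trait, so they describe how many patterns shared ancestry alone produces in a dataset, and how strong these patterns are.

The matrix $C$ is dense, and often too large to store. Gorman and Lladser~\cite{GorLla23} showed that Haar-like wavelets sparsify it for most binary trees, and Svihla and Lladser~\cite{SviLla24} did the same for $k$-regular trees. A main use of the sparse form is to compute the spectrum; for instance, \cite{SviLla24} reports the 500 largest eigenvalues for a simulated $3$-regular tree. The spectrum is explicit for trace-balanced trees~\cite{GorLla23}, and power laws have been found for balanced phylogenies~\cite{QinCol18}. For uniformly random $k$-regular trees, the path length asymptotics in~\cite{SviLla24} amount to the mean and variance of the \emph{sum} of the eigenvalues when edges have unit length. They do not describe any individual eigenvalue. Neither does the work on adjacency matrices of random trees~\cite{BES12,ALO24}, whose top eigenvalues are governed by large degrees.

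The closest earlier results concern the scaling limit of these trees, the Brownian continuum random tree (CRT)~\cite{Ald93}, on which the analogue of $C$ is the inverse of the Laplacian. Croydon and Hambly~\cite{CroHam08} proved that the number of Laplace eigenvalues below $\omega$ is almost surely asymptotic to a constant times $\omega^{2/3}$. Their renewal argument does not evaluate the constant. Charmoy, Croydon, and Hambly~\cite{CCH17} added a central limit theorem, and left open whether its variance is positive. To our knowledge, the distribution of no individual eigenvalue has been determined.

This manuscript addresses these questions for conditioned critical Galton--Watson trees of finite variance, with i.i.d.\ edge lengths of mean one. The class contains the $k$-regular trees of~\cite{SviLla24} and the $k$-ary trees proposed there for further study. It follows readily from Aldous's theorem that $\lambda_j/(\theta n^{3/2})$ converges in distribution to a universal random variable $\Lambda_j$, where $n$ is the number of edges and $\theta$ is explicit (Proposition~\ref{prop:limit}). Our main result, Theorem~\ref{thm:main}, gives the law of every $\Lambda_j$ in terms of the unique solution of a boundary value problem for
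\[
\ii\tau\,u''=u^2-\ii\tau-\mu.
\]
This equation plays the role that Painlev\'e~II plays for the largest eigenvalues of Gaussian random matrices~\cite{TraWid94}. Theorem~\ref{thm:power} treats all ranks $1\ll j\ll n$. For a uniformly random $k$-regular tree with $|I|$ interior nodes, it states that, in probability,
\begin{equation}\label{eq:intro}
\lambda_j\sim\gamma\,\sqrt{k(k-1)}\,\left(\frac{|I|}{j}\right)^{3/2},\qquad 0.258<\gamma<0.261,
\end{equation}
where $\gamma$ is determined exactly by the initial slope of a solution of $tw''=w^2-t$. Theorem~\ref{thm:fluct} shows that eigenvalue counts in this range fluctuate at least on the scale of their square root. Corollary~\ref{cor:crt} then identifies the constant of~\cite{CroHam08} and answers the question of~\cite{CCH17}.

Some of the ideas we use are old. Laplace transforms turn the series and parallel rules on near-critical trees into second-order differential equations, such as the one for $w$, in the physics of resistor networks~\cite{Sti74,Str77}; see also~\cite{DesDon02} for the spectral dimension of random trees. Counting eigenvalues by the passages of a Riccati variable through infinity, and reading their rate from a Fourier transform, is the method of Frisch and Lloyd for disordered chains~\cite{FriLlo60}. We combine the two in a rigorous scaling limit that keeps track of both the size of the tree and the full distribution of the eigenvalue count.

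\subsection{Notation and Terminology}

Trees are ordered and, as in~\cite{SviLla24}, have a root $\circ$ of degree one. The edge at $\circ$ is the \textit{root edge}. The sets of leaves and interior nodes are $L$ and $I$, with $\circ\in I$. In this manuscript the \textit{size} $|T|$ is the number of edges. For $e\in E$, $T_e$ is the tree formed by $e$ and all edges below it, and $L(e)$ is its leaf set. Two edges are \textit{nested} if one of them belongs to the tree of the other; in particular, each edge is nested with itself.

Let $\xi$ be a random variable on $\{0,1,2,\ldots\}$ with mean one and variance $\varsigma^2\in(0,\infty)$, and define
\[
p_0:=\PP(\xi=0),\qquad\theta:=\frac{\sqrt2\,p_0}{\varsigma},\qquad h:=\gcd\{j:\PP(\xi=j)>0\}.
\]
Let $G$ be a Galton--Watson tree with offspring distribution $\xi$, with $\circ$ attached above its first individual. Its edge lengths are i.i.d., non-negative, of mean one, and independent of its shape. We write $T_n$ for $G$ conditioned on $|G|=n$, and limits are taken along $n\equiv1\pmod h$.

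For a symmetric matrix or compact self-adjoint operator $A$, and $x>0$, $N_A(x)$ is the number of eigenvalues of $A$ greater than $x$, with multiplicity. We write $\one$ for the constant vector or function equal to one, and $\indicator{\cdot}$ for indicators. The letter $B$ denotes constants that may change from line to line.

\textbf{Unless another tree is specified, $C$ is the covariance matrix of $T_n$ and $\lambda_1\ge\lambda_2\ge\cdots$ are its eigenvalues.}

\section{Scaling Limit of Random Covariance Matrices}
\label{sec:limit}

In this section, we identify the limit of $C$ as a random integral operator. We first record some standard facts about subtrees. Let $S_r$ be a sum of $r$ independent copies of $\xi-1$. By the local limit theorem, $\sup_j\PP(S_r=j)=O(r^{-1/2})$, and $\PP(S_r=j)\sim h/(\varsigma\sqrt{2\pi r})$ for fixed $j$ and $r\equiv-j\pmod h$. The cycle lemma then gives
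\begin{equation}\label{eq:size}
\PP(|G|=m)=\frac{\PP(S_m=-1)}{m}\sim\frac{h}{\varsigma\sqrt{2\pi}\,m^{3/2}},\qquad m\equiv1\pmod h.
\end{equation}

\begin{lemma}\label{lem:fringe}
The following hold for $T=T_n$.
\begin{enumerate}
\item[(a)] The expected number of edges with $|T_e|=m$ is at most $Bn^{3/2}m^{-3/2}(n-m+1)^{-1/2}$. In particular, $\EE\sum_e|T_e|\le Bn^{3/2}$, and the expected number of edges with $|T_e|>m$ is at most $Bn/\sqrt m$.
\item[(b)] If $g=g_n$ is a non-negative, integrable function of weighted trees that vanishes on trees of size greater than $m_n=o(n)$, then
\begin{align*}
\EE\sum_eg(T_e)&=(1+o(1))\,n\,\EE g(G),\\
\EE\sum_{e,e'\text{ not nested}}g(T_e)\,g(T_{e'})&=(1+o(1))\,\big(n\,\EE g(G)\big)^2.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
We argue as in~\cite{Jan16}. List the numbers of children of the nodes other than $\circ$ in depth-first order. After a uniform cyclic shift, this is an i.i.d.\ sequence conditioned on $S_n=-1$, and the trees $T_e$ correspond to the cyclic intervals that encode a tree. So, if $g$ and $\tilde g$ are supported on trees of sizes $m$ and $\tilde m$, with $m+\tilde m\le n$ in the second identity, then
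\begin{align*}
\EE\sum_eg(T_e)&=n\,\EE g(G)\,\frac{\PP(S_{n-m}=0)}{\PP(S_n=-1)},\\
\EE\sum_{e,e'\text{ not nested}}g(T_e)\,\tilde g(T_{e'})&=n(n-m-\tilde m+1)\,\EE g(G)\,\EE\tilde g(G)\,\frac{\PP(S_{n-m-\tilde m}=1)}{\PP(S_n=-1)}.
\end{align*}
Part (a) follows from the first identity and (\ref{eq:size}). Part (b) follows because both ratios tend to one, uniformly over admissible $m,\tilde m\le m_n$.
\end{proof}

\begin{definition}[Limiting covariance operator]
Let $X$ be a standard Brownian excursion on $[0,1]$. We denote by $K$ the integral operator on $L^2[0,1]$ with the symmetric kernel
\[
K(x,y):=\sqrt2\min_{x\le t\le y}X(t),\text{ for }x\le y,
\]
and by $\Lambda_1\ge\Lambda_2\ge\cdots$ its eigenvalues.
\end{definition}

The kernel is continuous. It is positive semi-definite because, for each level $r$, the function $\indicator{K(x,y)>r}$ is the indicator of a union of disjoint squares $J\times J$. By Mercer's theorem, $\tr K=\sqrt2\int_0^1X$, which has mean $\sqrt\pi/2$.

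Number the leaves of $T_n$ from left to right, and let $K_n$ be the operator with kernel
\[
K_n(x,y):=\frac{|L|}{\theta n^{3/2}}\,C\big(\lceil|L|x\rceil,\lceil|L|y\rceil\big).
\]
It acts as $C/(\theta n^{3/2})$ on step functions, and vanishes on their orthogonal complement.

\begin{proposition}\label{prop:limit}
As $n\to\infty$, $(K_n,\tr K_n,|L|/n)$ converges in distribution to $(K,\tr K,p_0)$, with the Hilbert--Schmidt norm on the first coordinate. In particular, $\lambda_j/(\theta n^{3/2})\to\Lambda_j$ in distribution, jointly for all fixed $j$. Moreover, $\EE\tr K_n\le B$.
\end{proposition}

\begin{proof}
The last claim follows from Lemma~\ref{lem:fringe}(a), as $\tr C=\sum_e\ell(e)|L(e)|$.

Suppose first that all edges have unit length, and let $H(i)$ be the depth of the $i$-th node in depth-first order. Aldous's theorem states that $n^{-1/2}H(\lceil nt\rceil)$ converges in distribution to $2X(t)/\varsigma$ in the uniform norm~\cite{Ald93,LeG05}; see also~\cite{BroMar14}, whose version for prescribed degrees covers $h>1$. The least common ancestor of the $i$-th and $j$-th nodes has depth within one of $\min_{[i,j]}H$. Further, the number of leaves among the first $nt$ nodes is $p_0nt+o(n)$ in probability, uniformly in $t$. Indeed, the numbers of children are i.i.d.\ variables conditioned on an event with probability of order $n^{-3/2}$, whereas a deviation of order $n$ is exponentially unlikely. Since $2p_0/(\theta\varsigma)=\sqrt2$, the kernel $K_n$ converges to $K$ in distribution in the uniform norm.

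For general lengths, fix $\eta>0$ and write $\ell(e)-1=\ell_1(e)+\ell_2(e)$, where $\ell_1(e)$ is a bounded, centered function of $\ell(e)$ and $\EE|\ell_2(e)|\le\eta$. The trace and the Frobenius norm of $\sum_e\ell_1(e)\delta_e\delta_e'$ both have second moment $\mathrm{Var}(\ell_1)\,\EE\sum_e|L(e)|^2=O(n^{5/2})=o(n^3)$. The trace norm of $\sum_e\ell_2(e)\delta_e\delta_e'$ has mean at most $B\eta n^{3/2}$. As $\eta$ is arbitrary, the result follows.
\end{proof}

\begin{example}[$k$-Regular Trees]\label{ex:regular}
If $\xi$ equals $k$ with probability $1/k$ and $0$ otherwise, then $T_n$ is a uniformly random $k$-regular tree. Here $n=k(|I|-1)+1$ and $\theta=\sqrt{2(k-1)}/k$, so $\theta n^{3/2}\sim\sqrt{2k(k-1)}\,|I|^{3/2}$.
\end{example}

\begin{example}[$k$-Ary Trees]
Let $\PP(\xi=j)$ be proportional to $t^j$ for $0\le j\le k$, where $k\ge2$ and $t>0$ is chosen so that $\EE\xi=1$. Then $T_n$ is uniform among the trees of size $n$ in which each node has at most $k$ children. For $k=2$, $\theta=1/\sqrt3$.
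\end{example}

\section{Distribution of the Largest Eigenvalues}
\label{sec:main}

We now determine the limit laws in Proposition~\ref{prop:limit}. In the next result, $\mu$ marks the size of the tree and $z$ the rank of the eigenvalue. The rank enters only through the boundary condition.

\begin{theorem}\label{thm:main}
Let $\mu>0$ and $0\le z<1$. There is exactly one continuous function $u:[0,\infty)\to\CC$, twice differentiable on $(0,\infty)$, with non-negative real and imaginary parts and $u(\tau)=o(\tau)$ as $\tau\to\infty$, such that
\begin{equation}\label{eq:ode}
\ii\tau\,u''(\tau)=u(\tau)^2-\ii\tau-\mu,\text{ for }\tau>0,
\end{equation}
and
\begin{equation}\label{eq:bc}
\im u(0)=0,\qquad(\re u)'(0)=\frac\pi2\cdot\frac{1+z}{1-z}\,\big(u(0)^2-\mu\big).
\end{equation}
This function satisfies
\begin{equation}\label{eq:law}
\sum_{j=1}^\infty z^{j-1}\int_0^\infty e^{-\mu\sigma}\,\PP\big(\Lambda_j>\sigma^{-3/2}\big)\,\frac{d\sigma}{2\sqrt\pi\,\sigma^{3/2}}=\frac{u(0)-\sqrt\mu}{1-z}.
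\end{equation}
\end{theorem}

Extracting the coefficient of $z^{j-1}$ in (\ref{eq:law}) and inverting a Laplace transform gives the distribution function of $\Lambda_j$. The proof occupies the rest of this section.

\subsection{Interlude on Rank-One Perturbations}

By (\ref{eq:C}), a covariance matrix is built by two operations: direct sums, when subtrees are joined at a node, and the addition of a multiple of $\one\one'$, when an edge is placed above that node. The eigenvalue count does not obey a closed recursion under the second operation, but it does once it is paired with one entry of the resolvent.

\begin{lemma}\label{lem:rank}
Let $A$ be a real symmetric matrix with $\Id-A$ invertible, $b$ a real vector, $W:=b'(\Id-A)^{-1}b$, and $A_t:=A+t\,bb'$. If $tW\ne1$ then
\[
\det(\Id-A_t)=(1-tW)\det(\Id-A),\qquad b'(\Id-A_t)^{-1}b=\frac{W}{1-tW}.
\]
If also $t\ge0$, then $N_{A_t}(1)=N_A(1)+\indicator{tW>1}$.
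\end{lemma}

\begin{proof}
The two identities are the matrix determinant lemma and the Sherman--Morrison formula. For $t\ge0$, interlacing gives $N_{A_t}(1)-N_A(1)\in\{0,1\}$, and the sign of $\det(\Id-A_t)$ is $(-1)^{N_{A_t}(1)}$.
\end{proof}

\subsection{A Balance Equation}

The recursion is simplest when the size of the tree is not fixed. Let $\nu$ be the product of the measure $d\sigma/(2\sqrt\pi\,\sigma^{3/2})$ on $(0,\infty)$ with the law of $K$, and write $\nu[\cdot]$ for the integral. This is It\^o's excursion measure, normalized so that $\nu[1-e^{-t\sigma}]=\sqrt t$ when $\re t\ge0$.

Fix a sign $\kappa\in\{+1,-1\}$, $\mu\ge0$, and $0\le z\le1$. With the convention $0^0=1$, define
\begin{equation}\label{eq:defs}
A:=\kappa\,\sigma^{3/2}K,\qquad N:=N_A(1),\qquad M:=\sigma\big\langle\one,(\Id-A)^{-1}\one\big\rangle,\qquad\Omega:=z^Ne^{-\mu\sigma}.
\end{equation}
For each $K$, the operator $\Id-A$ is invertible for all but countably many $\sigma$. Hence, for almost every $\sigma$, it is almost surely invertible. Theorem~\ref{thm:main} uses $\kappa=+1$. The case $\kappa=-1$, in which $N=0$ and $0<M\le\sigma$, is needed in Section~\ref{sec:power}.

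Let $S:=|\tr A|$ and $Z:=\min\{1,\sigma+S\}$. Since $\|A\|\le S$,
\begin{equation}\label{eq:small}
S\le1/2\ \Longrightarrow\ N=0\text{ and }|M-\sigma|\le2\sigma S.
\end{equation}
As $\EE[S\mid\sigma]\le B\sigma^{3/2}$, it follows, with constants that may depend on $\mu$, that
\begin{equation}\label{eq:dom}
(1-\Omega)+\min\{1,|M|\}\le BZ,\qquad\EE[Z\mid\sigma]\le B\min\{1,\sigma\}.
\end{equation}
In particular, $\nu[Z]<\infty$. Given two copies of these variables and $f\in C^2(\RR)$, define
\[
\Delta f:=f(0)-\Omega_1f(M_1)-\Omega_2f(M_2)+\Omega_1\Omega_2f(M_1+M_2).
\]
This is the value at $0$ after applying to $f$, for $r=1,2$, the operators $f(x)\mapsto(1-\Omega_r)f(x)+\Omega_r\big(f(x)-f(x+M_r)\big)$. Therefore
\begin{equation}\label{eq:dom2}
|\Delta f|\le B\,\|f\|\,Z_1Z_2,\text{ where }\|f\|:=\sup\big(|f|+|f'|+|f''|\big).
\end{equation}

\begin{proposition}\label{prop:balance}
Let $f:\RR\to\CC$ be a $C^2$ function such that $\|f\|<\infty$, $x^2f'(x)$ is bounded, and $f(+\infty)=z\,f(-\infty)$. Then
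\begin{equation}\label{eq:balance}
\kappa\,\nu\big[\Omega\,M^2f'(M)\big]=\mu f(0)-f'(0)-(\nu\otimes\nu)[\Delta f].
\end{equation}
\end{proposition}

\begin{proof}
The statement does not involve $\xi$, so we may approximate $K$ by binary trees. Let $G$ have $0$ or $2$ children per individual, with probability $1/2$ each, and unit edge lengths. Let $C_G$ be its covariance matrix, and let $\epsilon\to0^+$ through transcendental values. Define
\[
\sigma_\epsilon:=\epsilon^2|L|,\qquad b:=\epsilon\one,\qquad A_\epsilon:=\frac{\kappa\epsilon^3}{2}\,C_G,\qquad\hat A:=A_\epsilon-\frac{\kappa\epsilon}{2}\,bb'.
\]
Thus $\hat A$ is $A_\epsilon$ without the term of the root edge. Neither matrix has the eigenvalue one, since each is $\epsilon^3/2$ times an integer matrix. Set
\[
M_\epsilon:=b'(\Id-A_\epsilon)^{-1}b,\qquad\Omega_\epsilon:=z^{N_{A_\epsilon}(1)}e^{-\mu\sigma_\epsilon},\qquad Z_\epsilon:=\min\{1,\sigma_\epsilon+|\tr A_\epsilon|\},
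\]
and define $\hat M$ and $\hat\Omega$ in the same way from $\hat A$. The bounds (\ref{eq:small})--(\ref{eq:dom2}) hold for these variables too, uniformly in $\epsilon$, by the last claim of Proposition~\ref{prop:limit}.

With probability $1/2$, $G$ is a single edge, and then $\hat M=\sigma_\epsilon=\epsilon^2$. Otherwise, $\hat A$ is the direct sum of two independent copies of $A_\epsilon$, in which case the values of $M_\epsilon$ add and those of $\Omega_\epsilon$ multiply. If $\Delta_\epsilon f$ is defined as $\Delta f$ from two independent copies of $G$, this gives the exact identity
\begin{equation}\label{eq:exact}
\frac{\EE Y_\epsilon}{\epsilon}=\frac{f(0)-e^{-\mu\epsilon^2}f(\epsilon^2)}{\epsilon^2}-\frac{\EE\,\Delta_\epsilon f}{\epsilon^2},\text{ where }Y_\epsilon:=\frac2\epsilon\big(\Omega_\epsilon f(M_\epsilon)-\hat\Omega f(\hat M)\big).
\end{equation}

To evaluate $Y_\epsilon$, let the root edge grow continuously. For $t$ between $0$ and $\kappa\epsilon/2$, let $M(t)$ and $\Omega(t)$ be the variables associated with $\hat A+t\,bb'$. By Lemma~\ref{lem:rank}, $M(t)=\hat M/(1-t\hat M)$, so $dM/dt=M^2$. There is at most one pole, and only when $\kappa=+1$. At the pole, $M(t)$ jumps from $+\infty$ to $-\infty$ and $\Omega(t)$ is multiplied by $z$. Because $f(+\infty)=zf(-\infty)$, the function $\Omega(t)f(M(t))$ extends continuously across it. Hence
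\begin{equation}\label{eq:Y}
Y_\epsilon=\frac2\epsilon\int_0^{\kappa\epsilon/2}\Omega(t)\,M(t)^2f'(M(t))\,dt.
\end{equation}
We have $|x^2f'(x)|\le B\min\{1,|x|\}$ and $\|\hat A+t\,bb'\|\le|\tr A_\epsilon|$. As in (\ref{eq:dom}), it follows that $|Y_\epsilon|\le BZ_\epsilon$.

We now pass to the limit. By (\ref{eq:size}), $\PP(|L|=r)\sim1/(2\sqrt\pi\,r^{3/2})$. With $r=\lceil\sigma/\epsilon^2\rceil$,
\[
\frac{\EE Y_\epsilon}{\epsilon}=\int_0^\infty\frac{\PP(|L|=r)}{\epsilon^3}\;\EE\big[Y_\epsilon\bigm||L|=r\big]\,d\sigma,
\]
and the integrand is at most $B\min\{\sigma^{-1/2},\sigma^{-3/2}\}$ in absolute value. Given $|L|=r$, the tree has size $n=2r-1$, and $\theta n^{3/2}\sim2r^{3/2}$. So, by Proposition~\ref{prop:limit}, $A_\epsilon$ regarded as an operator on $L^2[0,1]$ converges in distribution to $\kappa\sigma^{3/2}K$. The matrices $\hat A+t\,bb'$ are within $\epsilon\sigma_\epsilon/2$ of $A_\epsilon$ in norm, and $N$ and $M$ are continuous functions of the operator wherever $\Id-A$ is invertible. For almost every $\sigma$, therefore, $(\Omega_\epsilon,M_\epsilon,Y_\epsilon)$ converges in distribution to $(\Omega,M,\kappa\Omega M^2f'(M))$. As $Y_\epsilon$ is bounded, dominated convergence shows that the left-hand side of (\ref{eq:exact}) tends to that of (\ref{eq:balance}).

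The same argument in two variables, with (\ref{eq:dom2}) for the domination, gives $\epsilon^{-2}\,\EE\,\Delta_\epsilon f\to(\nu\otimes\nu)[\Delta f]$. The remaining term in (\ref{eq:exact}) tends to $\mu f(0)-f'(0)$.
\end{proof}

\subsection{Solution of the Boundary Value Problem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa=+1$, and define
\[
u(\tau):=\nu\big[1-\Omega\,e^{-\ii\tau M}\big],\qquad p:=\re u,\qquad q:=\im u,\qquad\beta:=\frac\pi2\cdot\frac{1+z}{1-z}.
\]
By (\ref{eq:dom}), $u$ is well defined and jointly continuous in $(\mu,\tau)$. Further, $u(0)=\sqrt\mu+\nu[e^{-\mu\sigma}(1-z^N)]$. This is (\ref{eq:law}), because $1-z^N=(1-z)\sum_{j\ge1}z^{j-1}\indicator{N\ge j}$. We also see that $q(0)=0$ and
\begin{equation}\label{eq:p}
p(\tau)\ge p(0)>\sqrt\mu.
\end{equation}
The remaining claims are shown in four parts.

\medskip\noindent\textit{(a) The differential equation.} Let $g$ be smooth with compact support in $(0,\infty)$, and apply Proposition~\ref{prop:balance} to the Schwartz function $f(x)=\int g(\tau)e^{-\ii\tau x}d\tau$. By Fubini's theorem, the right-hand side of (\ref{eq:balance}) is $\int g\cdot(\mu+\ii\tau-u^2)\,d\tau$. Integration by parts gives $x^2f'(x)=\int(\ii\tau g)''e^{-\ii\tau x}d\tau$. Since $\int(\ii\tau g)''d\tau=0$, the left-hand side is $-\int(\ii\tau g)''u\,d\tau$. So (\ref{eq:ode}) holds in the sense of distributions and, as $u$ is continuous, in the classical sense. Its real and imaginary parts are
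\begin{equation}\label{eq:pq}
p''=\frac{2pq}{\tau}-1,\qquad q''=\frac{q^2-p^2+\mu}{\tau}.
\end{equation}

\medskip\noindent\textit{(b) The boundary condition.} As $\tau\to0$, $q''=O(1/\tau)$, hence $q=O(\tau\log(1/\tau))$. So $p''$ is integrable near $0$, and $p'(0)$ exists. For $0<\delta\le1$, the function $f(x)=\arctan(\delta x)-\beta$ satisfies the hypotheses of Proposition~\ref{prop:balance}, because $\pi/2-\beta=z(-\pi/2-\beta)$. We have
\[
x^2f'(x)=\frac{\delta x^2}{1+\delta^2x^2}=\frac1{\delta^2}\int_0^\infty e^{-\tau/\delta}(1-\cos\tau x)\,d\tau.
\]
The left-hand side of (\ref{eq:balance}) is thus $\delta^{-2}\int_0^\infty e^{-\tau/\delta}(p(\tau)-p(0))\,d\tau$. It tends to $p'(0)$ as $\delta\to0$, since $p$ grows at most linearly by (\ref{eq:dom}). The right-hand side is linear in $f$. The constant $-\beta$ contributes $\beta(u(0)^2-\mu)$ to it, and the contribution of $\arctan(\delta x)$ tends to zero by (\ref{eq:dom2}) and dominated convergence. This shows (\ref{eq:bc}).

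\medskip\noindent\textit{(c) Growth and sign.} By (\ref{eq:small}), $|z^Ne^{-\ii\tau M}-e^{-\ii\tau\sigma}|\le2\min\{1,\tau\sigma S\}+4S$. We multiply by $e^{-\mu\sigma}$ and integrate, using $\min\{1,y\}\le\min\{y,y^{1/3}\}$ and the fact that $\nu[e^{-\mu\sigma}\sigma^\alpha]$ is a constant times $\mu^{1/2-\alpha}$ for $\alpha>1/2$. For an absolute constant $B_0$, we obtain
\begin{equation}\label{eq:apriori}
\big|u(\tau)-\sqrt{\mu+\ii\tau}\big|\le B_0\left(\min\Big\{\frac{\tau}{\mu^2},\Big(\frac\tau\mu\Big)^{1/3}\Big\}+\frac1\mu\right).
\end{equation}
In particular, $u(\tau)=o(\tau)$. It remains to see that $q\ge0$. We first claim that this follows from the condition
\begin{equation}\label{eq:cond}
q>-1\text{ on }[0,1],\qquad q>0\text{ on }[1,\infty).
\end{equation}
Indeed, suppose that (\ref{eq:cond}) holds and that $J\subset(0,1)$ is a maximal open interval on which $q<0$. Let $\eta:=\sup_J|q|\in(0,1)$. By (\ref{eq:p}) and (\ref{eq:pq}), $q''\le\eta^2/\tau$ on $J$. So $q-\eta^2\tau\log\tau$ is concave on $J$ and non-negative at its endpoints. Then $q\ge\eta^2\tau\log\tau\ge-\eta^2$ on $J$, which gives the contradiction $\eta\le\eta^2$.

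Now fix $z$, and let $\mathcal U$ be the set of $\mu>0$ for which $q\ge0$. It is closed in $(0,\infty)$. Note that
\[
\im\sqrt{\mu+\ii\tau}\ge\frac{\tau}{2\sqrt{\mu+\tau}}.
\]
For $\mu\ge1$, this is at least $1/\sqrt{8\mu}$ when $1\le\tau\le\mu$, and at least $\sqrt{\tau/8}$ when $\tau\ge\mu$. The error in (\ref{eq:apriori}) is at most $2B_0/\mu$ when $\tau\le\mu$, and at most $2B_0\sqrt{\tau/\mu}$ when $\tau\ge\mu$. So (\ref{eq:cond}) holds for all large $\mu$, and $\mathcal U$ is non-empty.

If $\mu_0\in\mathcal U$, the corresponding $q$ is strictly positive on $(0,\infty)$. Otherwise it would have a minimum with $q=0$, where $q''<0$ by (\ref{eq:p}) and (\ref{eq:pq}). By (\ref{eq:apriori}), there is $R\ge1$ such that $q>0$ on $[R,\infty)$ for all $\mu$ near $\mu_0$. Uniform continuity on $[0,R]$ then gives (\ref{eq:cond}) for all $\mu$ near $\mu_0$. So $\mathcal U$ is also open, and $\mathcal U=(0,\infty)$.

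\medskip\noindent\textit{(d) Uniqueness.} Let $u_1$ and $u_2$ be two functions with the stated properties, and $d:=u_1-u_2$. Then $d''=-\ii(u_1+u_2)d/\tau$. Wherever $d\ne0$,
\[
|d|''\ge\frac{\re(\bar d\,d'')}{|d|}=\frac{\im(u_1+u_2)}{\tau}\,|d|\ge0.
\]
A non-negative continuous function that is convex wherever it is positive is convex. Being also $o(\tau)$, $|d|$ is non-increasing. If $d(0)\ne0$, we may assume that $d(0)>0$. Then (\ref{eq:bc}) gives $(\re d)'(0)=\beta\,(u_1(0)+u_2(0))\,d(0)>0$, so $|d(\tau)|>|d(0)|$ for small $\tau$, which is impossible. Hence $d(0)=0$, and $d$ vanishes identically.
\end{proof}

\section{Power Law of the Intermediate Eigenvalues}
\label{sec:power}

Proposition~\ref{prop:limit} says nothing about ranks that grow with $n$ at a prescribed rate. In this section, we show that all ranks $1\ll j\ll n$ obey one deterministic power law. \textbf{Throughout the section, $M$ is the variable in (\ref{eq:defs}) with $\kappa=-1$.}

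\subsection{The Constant}

\begin{proposition}\label{prop:a}
There is exactly one continuous $w:[0,\infty)\to[0,\infty)$, twice differentiable on $(0,\infty)$, such that
\begin{equation}\label{eq:w}
t\,w''=w^2-t,\qquad w(0)=0,\qquad w(t)=o(t)\text{ as }t\to\infty.
\end{equation}
Its initial slope $a:=w'(0)$ is finite and equals $\nu[M]$. It is the only real number for which the sequence
\begin{equation}\label{eq:moments}
m_1=a,\qquad m_2=1,\qquad r\,m_{r+1}=\sum_{i=1}^{r-1}\binom ri m_i\,m_{r-i}\ \text{ for }r\ge2,
\end{equation}
is a Stieltjes moment sequence. Moreover, $1.59<a^3<1.624$.
\end{proposition}

\begin{proof}
Let $w(t):=\nu[1-e^{-tM}]$. For $t>0$, apply Proposition~\ref{prop:balance} with $\mu=0$, $z=1$, and a smooth $f$ that equals $e^{-tx}$ for $x\ge0$ and vanishes for $x\le-1$. As $M>0$, this gives $-tw''=t-w^2$. Since $w$ is concave, $w\le\sqrt t$, so (\ref{eq:w}) holds. If $d$ is the difference of two non-negative solutions $w_1$ and $w_2$, then $d''=(w_1+w_2)d/t$. So $|d|$ is convex, is $o(t)$, and vanishes at $0$, which forces $d=0$.

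Because $w''\ge-1$, the slope $w'(0+)$ is finite, and it equals $\nu[M]$ by monotone convergence. Now $w''(t)=t\big(\int_0^1w'(ty)\,dy\big)^2-1$, so $w\in C^r[0,\infty)$ implies $w\in C^{r+1}[0,\infty)$ for each $r\ge1$. Hence all the moments $m_r:=\nu[M^r]=(-1)^{r+1}w^{(r)}(0)$ are finite, and comparing Taylor coefficients in (\ref{eq:w}) gives (\ref{eq:moments}).

Conversely, suppose that the recursion started from $m_1=\tilde a$ satisfies $m_{r+1}=\int y^r\varpi(dy)$ for all $r\ge0$ and a measure $\varpi$ on $[0,\infty)$. By induction, $m_r\le r!\max\{1,\tilde a\}^r$. So $\tilde w(t):=\int y^{-1}(1-e^{-ty})\,\varpi(dy)$ is analytic in a neighborhood of $[0,\infty)$. Its Taylor series at $0$ solves the differential equation, hence so does $\tilde w$. It is non-negative and concave, so $\tilde w\le\sqrt t$. Therefore $\tilde w=w$ and $\tilde a=a$.

For the bounds, we use the positivity of Hankel determinants, in the spirit of~\cite{HanBes85}. From (\ref{eq:moments}), the values of $m_3,\ldots,m_8$ are
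\[
a^2,\qquad2a,\qquad2a^3+\tfrac32,\qquad8a^2,\qquad\tfrac{22}3a^4+13a,\qquad48a^3+9.
\]
Let $x:=a^3>0$. The inequality $m_3^2\le m_2m_4$ gives $x\le2$. In addition,
\begin{align*}
0\le\frac{24}{a}\det(m_{i+j+1})_{0\le i,j\le3}&=80x^3-256x^2+414x-333,\\
0\le144\det(m_{i+j+2})_{0\le i,j\le3}&=1600x^4-10304x^3+17376x^2-6552x-2187.
\end{align*}
The cubic is increasing, and negative at $1.59$. The quartic is concave on $[1.6,2]$, positive at $1.6$, and negative at $1.624$. The bounds follow.
\end{proof}

Requiring larger Hankel matrices to be positive semi-definite gives nested compact sets that shrink to $\{a\}$, so $a$ can be certified to any precision. We define
\begin{equation}\label{eq:c}
c:=\frac{\sqrt3}{2\pi}\,a,\text{ so that }0.321<c<0.325.
\end{equation}

\subsection{Determinants and Eigenvalue Counts}

\begin{lemma}\label{lem:det}
Let $s=s_n>0$ and $\rho:=(\theta s)^{2/3}$. If $\rho\to0$ and $n\rho\to\infty$, then
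\[
\frac{\log\det(\Id+sC)}{n\rho}\to a,\text{ in probability.}
\]
\end{lemma}

\begin{proof}
For a tree $T$ whose root edge has length $\ell$, let $\hat C$ be its covariance matrix without the term of that edge, and define
\[
W(T):=s\,\one'(\Id+s\hat C)^{-1}\one\le s|T|,\qquad g(T):=\log\big(1+\ell\,W(T)\big).
\]
In $T_n$, write $W_e:=W(T_e)$ and $\tilde W_e:=W_e/(1+\ell(e)W_e)$. By Lemma~\ref{lem:rank} and induction,
\[
\log\det(\Id+sC)=\sum_eg(T_e).
\]
Further, $W_e=s$ if $e$ ends at a leaf, and otherwise $W_e$ is the sum of $\tilde W_{e'}$ over the edges $e'$ directly below $e$.

Fix $R\ge1$. Split $g=g_1+g_2+g_3$ by restricting it to the three cases
\[
\{|T|\le R/\rho,\ \ell\le R\},\qquad\{|T|\le R/\rho,\ \ell>R\},\qquad\{|T|>R/\rho\},
\]
and let $D_i:=\sum_eg_i(T_e)$.

\medskip\noindent\textit{(a) Large subtrees.} The recursion telescopes to $\sum_e(W_e-\tilde W_e)\le s|L|$. The inequality $\log^2(1+y)\le y^2/(1+y)$ gives $g(T_e)^2\le\ell(e)(W_e-\tilde W_e)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:fringe}(a),
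\[
\EE D_3\le\Big(sn\,\EE\sum_{e:\,|T_e|>R/\rho}\ell(e)\Big)^{1/2}\le B\,n\rho\,R^{-1/4}.
\]

\noindent\textit{(b) Means for small subtrees.} If $m\rho\to\sigma>0$, then $s\theta m^{3/2}\to\sigma^{3/2}$ and $\rho^{-1/2}sp_0m\to\sigma\varsigma/\sqrt2$. The term of the root edge in $K_m$ is negligible, so Proposition~\ref{prop:limit} shows that $\rho^{-1/2}W(T_m)$ converges in distribution to $\varsigma M/\sqrt2$ at that value of $\sigma$. The length $\ell$ is independent of $W(T_m)$, and $\rho^{-1/2}g(T_m)\le\ell\,m\rho/\theta$. By (\ref{eq:size}) and dominated convergence,
\[
\frac{\EE g_1(G)}{\rho}\to a_R\,\EE\big[\ell\indicator{\ell\le R}\big],\qquad\frac{\EE g_2(G)}{\rho}\to a_R\,\EE\big[\ell\indicator{\ell>R}\big],
\]
where $a_R:=\nu[M\indicator{\sigma\le R}]$. By Lemma~\ref{lem:fringe}(b), these are also the limits of $\EE D_1/(n\rho)$ and $\EE D_2/(n\rho)$.

\medskip\noindent\textit{(c) Concentration.} In $\EE D_1^2$, the pairs of edges that are not nested contribute $(1+o(1))(\EE D_1)^2$, by Lemma~\ref{lem:fringe}(b). For the nested pairs, we use $g_1(T)\le Rs|T|$. By Lemma~\ref{lem:fringe}(a), the sum of $g_1$ over the subtrees of $T_m$ has mean at most $BRsm^{3/2}\le BR^{5/2}$ when $m\le R/\rho$. So, by Lemma~\ref{lem:fringe}(b) and (\ref{eq:size}), the nested pairs contribute at most
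\[
Bn\sum_{m\le R/\rho}m^{-3/2}\cdot Rsm\cdot R^{5/2}\le BR^4\,n\rho=o\big((n\rho)^2\big).
\]
Hence $(D_1-\EE D_1)/(n\rho)\to0$ in probability.

Since $a_R\to a$ and $\EE\ell=1$, the lemma follows from parts (a)--(c) on letting $R\to\infty$.
\end{proof}

\begin{theorem}\label{thm:power}
If $x_n\to\infty$ and $x_n=o(n^{3/2})$, and $J_n:=n(\theta/x_n)^{2/3}$, then $N_C(x_n)/J_n\to c$ in probability. Consequently, if $j=j_n\to\infty$ and $j=o(n)$, then
\[
\frac{\lambda_j}{\theta\,(c\,n/j)^{3/2}}\to1,\text{ in probability.}
\]
\end{theorem}

\begin{proof}
Let $F_n(y):=N_C(x_ny)/J_n$. For each $t>0$, Lemma~\ref{lem:det} with $s=1/(tx_n)$ gives
\[
\int_0^\infty\frac{F_n(y)}{t+y}\,dy=\frac1{J_n}\log\det\Big(\Id+\frac{C}{tx_n}\Big)\to a\,t^{-2/3}=\int_0^\infty\frac{c\,y^{-2/3}}{t+y}\,dy
\]
in probability. Every subsequence has a further subsequence along which, almost surely, this holds for all rational $t>0$. The measures $F_n(y)\,dy/(1+y)$ then have bounded mass. By uniqueness of the Stieltjes transform, a finite measure on the compact set $[0,\infty]$ is determined by the integrals of the functions $(1+y)/(t+y)$. So these measures converge weakly to $c\,y^{-2/3}dy/(1+y)$. As each $F_n$ is monotone, $F_n(1)\to c$ along the subsequence, which proves the first claim.

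For the second, fix $\alpha>0$ and take $x_n=\alpha\theta(cn/j)^{3/2}$. Then $N_C(x_n)/j\to\alpha^{-2/3}$. So, with probability tending to one, $\lambda_j>x_n$ if $\alpha<1$, and $\lambda_j\le x_n$ if $\alpha>1$.
\end{proof}

By Example~\ref{ex:regular} and Proposition~\ref{prop:a}, this proves (\ref{eq:intro}) with $\gamma=\sqrt2\,c^{3/2}$.

\section{Fluctuations and the Continuum Random Tree}
\label{sec:fluct}

We next show that the eigenvalue count in Theorem~\ref{thm:power} does not concentrate in any window of width $o(\sqrt{J_n})$. The proof exchanges subtrees and uses Sperner's theorem, as in Erd\H{o}s's solution of the Littlewood--Offord problem~\cite{Erd45}.

\begin{theorem}\label{thm:fluct}
Let $x_n$ and $J_n$ be as in Theorem~\ref{thm:power}. There is a constant $B$, depending only on the law of $\xi$, such that for every $\delta>0$,
\[
\limsup_{n\to\infty}\ \sup_{y\in\RR}\ \PP\Big(|N_C(x_n)-y|\le\delta\sqrt{J_n}\Big)\le B\delta.
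\]
\end{theorem}

\begin{proof}
Let $m:=(x_n/\theta)^{2/3}=n/J_n$, so that $1\ll m\ll n$. Fix $d\ge2$ with $\PP(\xi=d)>0$. Call a tree a \textit{fork} if exactly $d$ edges lie directly below its root edge, the first two carry trees with sizes in $(m,2m]$, and the others end at leaves. By (\ref{eq:size}), $G$ is a fork with probability asymptotic to $b_1/m$, for some $b_1>0$. A fork has size greater than $2m$, so it contains no other fork. By Lemma~\ref{lem:fringe}(b) and Chebyshev's inequality, the number of forks among the subtrees $T_e$ of $T_n$ is $(b_1+o(1))J_n$ in probability.

Call the first of the $d$ subtrees of a fork its \textit{bud}. Replacing the buds by other trees of the same sizes does not change which edges carry forks. So, given the weighted tree outside the buds and the sizes of the buds, the buds are independent, and one of size $r$ is distributed as $T_r$.

Call a bud \textit{low} if its covariance matrix has no eigenvalue greater than $x_n$, and \textit{high} if it has at least three. Since $x_n/(\theta r^{3/2})\in[2^{-3/2},1)$, Proposition~\ref{prop:limit} shows that these events have probabilities at least $\PP(\Lambda_1<2^{-3/2})-o(1)$ and $\PP(\Lambda_3>1)-o(1)$. Both limits are positive. Indeed, $X$ is the norm of a three-dimensional Brownian bridge, so it falls with positive probability in any uniform neighborhood of a non-negative continuous function vanishing at $0$ and $1$. For the first event, we take the zero function. For the second, we take a large multiple of $\min\{t,1-t\}$, whose operator has infinite rank. So, for large $n$, each bud is low with probability at least $b_2$ and high with probability at least $b_2$, for an absolute constant $b_2>0$.

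For a given bud, let $C_{\mathrm{in}}$ be its covariance matrix, and $C_{\mathrm{out}}$ the principal submatrix of $C$ on the leaves outside it. By (\ref{eq:C}), the quadratic forms of $C$ and $C_{\mathrm{in}}\oplus C_{\mathrm{out}}$ agree on the hyperplane of vectors that sum to zero over the leaves of the bud. By interlacing,
\[
\big|N_C(x_n)-N_{C_{\mathrm{in}}}(x_n)-N_{C_{\mathrm{out}}}(x_n)\big|\le1.
\]
As $C_{\mathrm{out}}$ does not depend on the bud, replacing a low bud by a high one increases $N_C(x_n)$ by at least one, whatever the rest of the tree is.

We may sample the buds independently as follows. With probability $2b_2$, declare the bud \textit{free}, draw one candidate conditioned to be low and one conditioned to be high, and choose between them with a fair coin. Otherwise, draw it from the remainder of its law. With probability tending to one, the number $F$ of free buds is at least $b_1b_2J_n$. Given everything but the coins, $N_C(x_n)$ is a strictly increasing function on $\{0,1\}^F$, so each of its level sets is an antichain. By Sperner's theorem, each value has conditional probability at most $2^{-F}\binom{F}{\lfloor F/2\rfloor}\le F^{-1/2}$. The window contains at most $2\delta\sqrt{J_n}+1$ integers, and the theorem follows.
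\end{proof}

Consider now the CRT coded by $\sqrt2X$, with its mass measure and the Laplacian whose resistance metric is the tree metric. Under a Dirichlet condition at the root, the Green function at two points is the height of their least common ancestor, which is the kernel $K$. The Laplace eigenvalues are thus $1/\Lambda_1\le1/\Lambda_2\le\cdots$, and Theorem~\ref{thm:main} gives the law of each of them. Their counting function is $\mathcal N(\omega):=N_K(1/\omega)$. Removing the boundary condition changes it by at most one.

It is known that $\omega^{-2/3}\mathcal N(\omega)$ converges almost surely to a constant $c_0$~\cite{CroHam08}, and that $\omega^{-1/3}\big(\mathcal N(\omega)-c_0\omega^{2/3}\big)$ converges in distribution to a centered normal law of some variance $c_1\ge0$~\cite{CCH17}. (Coding the tree by $\alpha\sqrt2X$ instead multiplies both constants by $\alpha^{2/3}$.)

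\begin{corollary}\label{cor:crt}
For the CRT coded by $\sqrt2X$, $c_0=\sqrt3\,w'(0)/(2\pi)$, where $w$ is the non-negative solution of (\ref{eq:w}). Moreover, $c_1>0$.
\end{corollary}

\begin{proof}
Choose $\omega_i\to\infty$ such that no $1/\omega_i$ is an atom of the law of any $\Lambda_j$. By Proposition~\ref{prop:limit}, the integer-valued variable $N_C(\theta n^{3/2}/\omega_i)$ converges in distribution to $\mathcal N(\omega_i)$ as $n\to\infty$. Pick an increasing sequence $n_i\ge\omega_i$ for which the two laws are within $1/i$ in total variation. The thresholds $x_{n_i}:=\theta n_i^{3/2}/\omega_i$ satisfy the hypotheses of Theorems~\ref{thm:power} and~\ref{thm:fluct}, with $J_{n_i}=\omega_i^{2/3}$. The first theorem gives $c_0=c$. The second gives
\[
\limsup_{i\to\infty}\PP\Big(\big|\mathcal N(\omega_i)-c\,\omega_i^{2/3}\big|\le\delta\,\omega_i^{1/3}\Big)\le B\delta.
\]
If $c_1$ were zero, the left-hand side would equal one for every $\delta>0$.
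\end{proof}

\section{Discussion}
\label{sec:discussion}

For the random trees considered here, the eigenvalues of rank $o(n)$ depend on the model, to leading order, only through the factor $\theta n^{3/2}$. In particular, the degree of a $k$-regular tree with a given number of interior nodes enters only through $\sqrt{k(k-1)}$, and the edge lengths only through their mean. The largest eigenvalues stay random in the limit, with the laws in Theorem~\ref{thm:main}, while the later ones are asymptotically deterministic. These statements provide a null model against which a spectrum computed by the methods of~\cite{GorLla23,SviLla24} can be compared.

They also quantify what is lost by keeping only a few principal components. By Proposition~\ref{prop:limit}, the fraction of the total variance missed by the first $j$ components converges in distribution to $\sum_{i>j}\Lambda_i/\tr K$. By Corollary~\ref{cor:crt}, this is almost surely asymptotic to $2c^{3/2}/(\sqrt j\,\tr K)$ as $j\to\infty$. Halving the unexplained variance therefore takes about four times as many components, which is a reason to prefer an exact sparse representation to a low-rank one.

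Several questions remain. Theorem~\ref{thm:main} gives the law of each $\Lambda_j$, but not their joint law. We have no closed form for $a$, and we have not computed the variance $c_1$. Finally, our proofs rely on the independence of subtrees and edge lengths in a Galton--Watson tree. They do not cover clock-like edge lengths, or more balanced models such as beta-splitting trees, which are closer to many observed phylogenies.

\end{document}
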